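# Singular Perturbations for Safety: A Short Proof of the Lifting Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control Barrier Functions (CBFs) for systems with two timescales are often designed on a reduced-order model. Di Gregorio, Carnevale, and Notarstefano proved that, under sufficient timescale separation, such a certificate lifts to the full system. They also proved that the certified sets are nested and recover the reduced-order safe region in the singular limit. Their assumptions are a compact reduced-order safe set with a positive safety margin, a uniformly globally exponentially stable boundary layer, and smoothness and Lipschitz conditions. We give a short proof of the whole theorem under the same assumptions. The certificate is the reduced-order CBF minus the boundary-layer Lyapunov function, with a weight proportional to the timescale parameter. Invariance follows by completing one square, while nesting and convergence can be read from the formula. No shaping function or comparison of differential equations is needed.

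## I. Introduction

Safety-critical control seeks feedback laws that keep the state in a prescribed set, and CBFs are a standard way to certify this property [1]. Since CBFs are hard to find for large models, a common practice is to design a CBF $h$ on a reduced-order model and subtract a penalty for the neglected dynamics. Certificates of this kind appear in model-free safe control [2], safe backstepping [3], and layered architectures [4], [5]. In [2], [4], [5], the weight of the penalty is tied to the rate at which the tracking error decays. Nonlinear penalties obtained from a scalar differential equation are studied in [6].

Singular perturbation theory uses the same device for stability, through weighted sums of slow and fast Lyapunov functions [7], [8, Ch. 11]. Safety under timescale separation has been considered more recently; see, e.g., [9], [10]. The closest works are two papers by Di Gregorio, Carnevale, and Notarstefano. In [11], they show that $h-U$, where $U$ is a boundary-layer Lyapunov function, certifies a forward invariant set when the timescale parameter $\epsilon$ is small. That set does not depend on $\epsilon$. In [12, Thm. 1], they obtain invariant sets that grow as $\epsilon$ decreases and whose union is dense in the lifted reduced-order safe region.

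To our knowledge, [12] contains the only earlier proof of this stronger theorem. It derives a differential inequality for $\sqrt U$ and builds from it a piecewise shaping function, given by an integral that solves an $\epsilon$-dependent differential equation. Invariance is then checked in two cases. Nesting requires an integrating-factor comparison of two such equations, and recovery requires a further integral estimate.

The contribution of this paper is a proof of [12, Thm. 1] without these steps. We show that, for a suitable constant $c>0$, the function
$$V_\epsilon=h-c\,\epsilon\,U$$
has all the required properties. Weighted certificates are not new, as recalled above. Moreover, the two elementary derivative bounds from which we start appear in [11], [12], a quadratic estimate is used in [11], and our final density step is the one in [12]. All of these are proved here. Our observation is that a weight proportional to $\epsilon$ is still large enough for invariance and makes nesting and convergence immediate.

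Section II recalls CBFs and proves an elementary invariance criterion. Section III lists the assumptions. Section IV states and interprets the theorem, and adds an optional refinement that recovers features of the construction in [12] that are not part of its theorem. The proofs of these results are in the Appendix.

*Notation.* We write $\mathbb R_+=[0,\infty)$ and use $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The symbol $\nabla$ stands for a gradient or a Jacobian, and $\overline A$ is the closure of $A$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded maps $\mathbb R_+\to\mathbb R_+$ that vanish at zero. As usual, a function on a non-open set is called $C^1$ if it is the restriction of a $C^1$ function on an open neighborhood.

## II. Preliminaries on Safe Control

Consider a control system $\dot y=F(y,u)$ with $u\in\mathcal U$.

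**Definition 1 (Control Barrier Function).** A $C^1$ function $V$ is a CBF if, for some $\alpha\in\mathcal K_\infty$,
$$\sup_{u\in\mathcal U}\nabla V(y)^\top F(y,u)\ge-\alpha(V(y))$$
on the zero-superlevel set $\{V\ge0\}$. $\square$

Once a feedback is fixed, we write $\dot y=F(y)$ and $\dot V:=\nabla V^\top F$. The main theorem needs only the following classical fact.

**Lemma 1.** Let $F$ be locally Lipschitz and $V$ be $C^1$ on an open set $D$. Suppose that $Z:=\{y\in D\mid V(y)\ge0\}$ is compact and that $\dot V>0$ wherever $V=0$. Then every solution starting in $Z$ exists and stays in $Z$ for all $t\ge0$.

*Proof.* Suppose that $V(y(t_1))<0$, and let $t_0<t_1$ be the last earlier time at which $V(y(t))=0$. Then $V(y(t))<0$ on $(t_0,t_1]$, so $\dot V(y(t_0))\le0$, a contradiction. A maximal solution confined to a compact subset of $D$ exists for all $t\geq 0$ [8, Thm. 3.3]. $\square$

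## III. Lifting of Safety Certificates: Problem Statement

We adopt the setting and the four assumptions of [12]. The system is
$$\dot x=f(x,z,u),\qquad \epsilon\dot z=g(z,x,u),\tag{1}$$
with slow state $x\in\mathbb R^n$, fast state $z\in\mathbb R^p$, input $u\in\mathcal U\subseteq\mathbb R^m$, and parameter $\epsilon>0$. The maps $f$ and $g$ are defined for all $x$, $z$, and $u\in\mathbb R^m$.

### A. Reduced-Order Safety Certificates

Safety means $x\in\mathcal S_x$ for a given set $\mathcal S_x\subseteq\mathbb R^n$. The safe set of (1) is therefore $\mathcal S:=\mathcal S_x\times\mathbb R^p$.

**Assumption 1.** Some $C^1$ map $z^{\rm eq}:\mathcal S_x\times\mathcal U\to\mathbb R^p$ satisfies $g(z^{\rm eq}(x,u),x,u)=0$ on its domain. $\square$

The reduced-order vector field is $f_{\rm rs}(x,u):=f(x,z^{\rm eq}(x,u),u)$.

**Assumption 2.** A $C^1$ function $h:\mathbb R^n\to\mathbb R$ is given, and $\mathcal C:=\{h\ge0\}$ is a compact subset of $\mathcal S_x$. For some Lipschitz $C^1$ feedback $\pi:\mathcal C\to\mathcal U$, some $L_\alpha$-Lipschitz $\alpha\in\mathcal K_\infty$, and some $\eta>0$,
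$$\nabla h(x)^\top f_{\rm rs}(x,\pi(x))\ge-\alpha(h(x))+\eta\tag{2}$$
holds on $\mathcal C$. $\square$

### B. Boundary Layer System

The next assumption concerns the fast dynamics with $x$ and $u$ frozen.

**Assumption 3.** A $C^1$ function $U:\mathbb R^p\to\mathbb R$ and constants $b_1,\dots,b_4>0$ satisfy
$$b_1\|\tilde z\|^2\le U(\tilde z)\le b_2\|\tilde z\|^2,\tag{3a}$$
$$\nabla U(\tilde z)^\top g(\tilde z+z^{\rm eq}(x,u),x,u)\le-b_3\|\tilde z\|^2,\tag{3b}$$
$$\|\nabla U(\tilde z)\|\le b_4\|\tilde z\|\tag{3c}$$
for all $\tilde z\in\mathbb R^p$, $x\in\mathcal S_x$, and $u\in\mathcal U$. $\square$

**Assumption 4.** Both $f$ and $g$ are locally Lipschitz, and there is $L_f>0$ such that $z\mapsto f(x,z,\pi(x))$ is $L_f$-Lipschitz for every $x\in\mathcal C$. $\square$

From now on, we set $\zeta(x):=z^{\rm eq}(x,\pi(x))$ and $\tilde z:=z-\zeta(x)$. Dots denote derivatives along the closed loop
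$$\dot x=f(x,z,\pi(x)),\qquad\epsilon\dot z=g(z,x,\pi(x)).\tag{4}$$
The maps $\pi$ and $\zeta$ have $C^1$ extensions to an open set $\mathcal O\supseteq\mathcal C$, so (4) is locally Lipschitz on $\mathcal O\times\mathbb R^p$. The inequalities in the assumptions will be used only for $x\in\mathcal C$.

We disregard the trivial case $\mathcal C=\emptyset$. Let $L_h,L_\zeta,L_{\rm rs}>0$ be upper bounds on the compact set $\mathcal C$ for $\|\nabla h\|$, $\|\nabla\zeta\|$, and $\|f_{\rm rs}(x,\pi(x))\|$, respectively. As in [12], let
$$K_1:=L_hL_f,\qquad K_2:=b_4L_\zeta L_f,\qquad K_3:=b_4L_\zeta L_{\rm rs}.$$

## IV. Lifting of Safety Certificates: Main Result

The following statement is [12, Thm. 1], with the family of barrier functions made explicit.

**Theorem 1.** Under Assumptions 1–4, there are constants $c,\bar\epsilon>0$ such that the $C^1$ functions
$$V_\epsilon(x,z):=h(x)-c\,\epsilon\,U(z-\zeta(x)),\qquad\epsilon>0,\tag{5}$$
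and the sets $\mathcal C_{\rm full}(\epsilon):=\{(x,z)\in\mathcal C\times\mathbb R^p\mid V_\epsilon(x,z)\ge0\}$ have the following properties.

1. **Forward invariance.** Let $\epsilon\in(0,\bar\epsilon)$. Then $\dot V_\epsilon>-\alpha(V_\epsilon)$ on $\mathcal C_{\rm full}(\epsilon)$, so $V_\epsilon$ is a CBF for (1). Every solution of (4) starting in $\mathcal C_{\rm full}(\epsilon)$ exists and stays in $\mathcal C_{\rm full}(\epsilon)\subseteq\mathcal S$ for all $t\ge0$.

2. **Nesting.** If $0<\epsilon_1\le\epsilon_2<\bar\epsilon$, then $\mathcal C_{\rm full}(\epsilon_2)\subseteq\mathcal C_{\rm full}(\epsilon_1)$.

3. **Recovery.** Let $\mathcal K\subseteq\mathcal C\times\mathbb R^p$ be compact. Then
$$\lim_{\epsilon\to0^+}\ \sup_{(x,z)\in\mathcal K}|V_\epsilon(x,z)-h(x)|=0.$$
If $h>0$ on $\mathcal K$, there is $\bar\epsilon_{\mathcal K}\in(0,\bar\epsilon)$ such that $\mathcal K\subseteq\mathcal C_{\rm full}(\epsilon)$ whenever $0<\epsilon<\bar\epsilon_{\mathcal K}$. Furthermore,
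$$\overline{\bigcup_{\epsilon\in(0,\bar\epsilon)}\mathcal C_{\rm full}(\epsilon)}=\mathcal C\times\mathbb R^p.\qquad\square$$

Appendices A, B, and C prove the three statements. Explicit values of $c$ and $\bar\epsilon$ are given in (8).

The idea is that the factor $\epsilon$ in (5) cancels the factor $1/\epsilon$ in the fast dynamics. Hence $\dot V_\epsilon+\alpha(V_\epsilon)$ is a term independent of $\epsilon$ plus a remainder of order $\epsilon(1+\|\tilde z\|^2)$. For large $c$, the first term is at least $\frac\eta2(1+\|\tilde z\|^2)$, thanks to the margin $\eta$ when $\tilde z$ is small and to the decay of $U$ when $\tilde z$ is large. It therefore dominates the remainder for small $\epsilon$.

### A. Interpretation of the Weight

A toy example shows that the weight in (5) cannot, in general, be of smaller order than $\epsilon$. Consider
$$\dot x=u+z,\qquad\epsilon\dot z=-z,$$
with $\mathcal S_x=[-1,1]$ and $\mathcal U=\mathbb R$. Assumptions 1–4 hold with $z^{\rm eq}=0$, $\pi(x)=-x$, $h(x)=1-x^2$, $\alpha(v)=2v$, $\eta=2$, and $U(z)=z^2$. For $V=h-\theta U$ with $\theta>0$, we have
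$$\dot V=2\left(x-\frac z2\right)^2+2\left(\frac\theta\epsilon-\frac14\right)z^2.$$
If $\theta>\epsilon/4$, the set $\{V\ge0\}$ is forward invariant by Lemma 1. If $\theta<\epsilon/4$, solutions leave it through the boundary points with $z=2x$.

### B. A Refined Certificate

The sets certified by (5) differ from those constructed in [12], and they can be smaller. They admit fast errors of order $\sqrt{h(x)/\epsilon}$, and they require $\tilde z=0$ where $h(x)=0$. The certificate of [12] instead equals $h$ on a fixed tube around the equilibrium manifold, and its threshold on $\epsilon$ does not involve $L_\alpha$.

These two features are not asserted in [12, Thm. 1]. Nevertheless, they too can be obtained by scaling a single fixed penalty, provided it is rectified in the spirit of [12], [13]. Define
$$r:=\frac{K_1}{\eta}\sqrt{\frac{U(\tilde z)}{b_1}},\qquad
\varphi(r):=\begin{cases}0,&r\le1,\\ (r-1)^2/r,&r>1,\end{cases}\qquad
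\epsilon^\star:=\frac{b_3\eta}{K_2\eta+\sqrt{b_2/b_1}\,K_1K_3}.$$
With $H:=\max_{\mathcal C}h$ and $\epsilon\in(0,\epsilon^\star)$, let
$$\mu_\epsilon:=\frac{b_3}{2b_2}\left(\frac1\epsilon-\frac1{\epsilon^\star}\right),\qquad
a_\epsilon:=\frac{2\eta}{\mu_\epsilon}+\frac{L_\alpha^2H}{\mu_\epsilon^2}.$$

**Proposition 1.** Under Assumptions 1–4, the conclusions of Theorem 1 also hold for the $C^1$ functions $W_\epsilon:=h-a_\epsilon\varphi(r)$, $\epsilon\in(0,\epsilon^\star)$, with $\bar\epsilon=\epsilon^\star$ and with the non-strict barrier inequality $\dot W_\epsilon\ge-\alpha(W_\epsilon)$. $\square$

The proof is in Appendix D and is not used for Theorem 1. We have $W_\epsilon=h$ on $\{r\le1\}$, which is the tube of [12]. The threshold in [12] is obtained from $\epsilon^\star$ by replacing $\sqrt{b_2/b_1}$ with $b_2/b_1\ge1$, so $\epsilon^\star$ is at least as large. Since $\varphi(r)\le r$ and $a_\epsilon=O(\epsilon)$, fast errors of order $h(x)/\epsilon$ are admitted as $\epsilon\to0^+$. We claim no inclusion between these sets and those of [12].

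## V. Conclusions

We proved the lifting theorem of [12], under its original assumptions, with a certificate that is affine in the timescale parameter. One quadratic inequality gives invariance, and the form of the certificate gives nesting and convergence. The shaping function of [12] affects the size of the certified sets, but none of the three conclusions depends on it.

## Appendix

### A. Proof of Theorem 1. Part I: Forward Invariance

Let $x\in\mathcal C$ and $s:=\|\tilde z\|$. Assumption 4 gives $\|\dot x-f_{\rm rs}(x,\pi(x))\|\le L_fs$, and hence $\|\dot x\|\le L_{\rm rs}+L_fs$. Also, $\epsilon\dot{\tilde z}=g(z,x,\pi(x))-\epsilon\nabla\zeta(x)\dot x$. By (2), (3b), (3c), and the Cauchy–Schwarz inequality,
$$\dot h\ge-\alpha(h)+\eta-K_1s,\qquad\epsilon\dot U\le-b_3s^2+\epsilon(K_2s^2+K_3s).\tag{6}$$

On $\mathcal C_{\rm full}(\epsilon)$, we have $0\le V_\epsilon\le h$. The Lipschitz property of $\alpha$ and (3a) then give $\alpha(h)-\alpha(V_\epsilon)\le c\epsilon L_\alpha b_2s^2$. Combining this with (6), we obtain
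$$\dot V_\epsilon+\alpha(V_\epsilon)\ge\big[\eta-K_1s+cb_3s^2\big]-c\epsilon\big[(K_2+L_\alpha b_2)s^2+K_3s\big].\tag{7}$$
Choose
$$c:=\frac{\eta^2+K_1^2}{2\eta b_3},\qquad M:=K_2+K_3+L_\alpha b_2,\qquad\bar\epsilon:=\frac{\eta}{2cM}.\tag{8}$$
The first bracket in (7) equals $\frac\eta2(1+s^2)+\frac1{2\eta}(\eta-K_1s)^2$, and the second is at most $M(1+s^2)$. Hence, for $\epsilon\in(0,\bar\epsilon)$,
$$\dot V_\epsilon+\alpha(V_\epsilon)\ge\left(\frac\eta2-c\epsilon M\right)(1+s^2)>0\qquad\text{on }\mathcal C_{\rm full}(\epsilon).\tag{9}$$

Since $V_\epsilon\le h$, the zero-superlevel set of $V_\epsilon$ in $\mathcal O\times\mathbb R^p$ is exactly $\mathcal C_{\rm full}(\epsilon)$, which lies in $\mathcal C\times\mathbb R^p\subseteq\mathcal S$. This set is compact, because it is closed and its points satisfy $x\in\mathcal C$ and $c\epsilon b_1\|z-\zeta(x)\|^2\le\max_{\mathcal C}h$. By (9), $\dot V_\epsilon>0$ wherever $V_\epsilon=0$. Lemma 1 concludes the proof. $\square$

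### B. Proof of Theorem 1. Part II: Nesting

Since $U\ge0$, the inequality $\epsilon_1\le\epsilon_2$ implies $V_{\epsilon_2}\le V_{\epsilon_1}$. $\square$

### C. Proof of Theorem 1. Part III: Recovery

On a nonempty compact set $\mathcal K\subseteq\mathcal C\times\mathbb R^p$, formula (5) gives
$$0\le h-V_\epsilon\le c\,\epsilon\max_{\mathcal K}U(\tilde z).$$
This proves uniform convergence. If $h>0$ on $\mathcal K$, the right-hand side is below $\min_{\mathcal K}h$ for all small $\epsilon$, and then $\mathcal K\subseteq\mathcal C_{\rm full}(\epsilon)$.

Taking singletons for $\mathcal K$ shows that the union of the certified sets contains $\{h>0\}\times\mathbb R^p$. The union also lies in the closed set $\mathcal C\times\mathbb R^p$, so it remains to check that $\{h>0\}$ is dense in $\mathcal C$. If $h(x)=0$, then $v:=f_{\rm rs}(x,\pi(x))$ satisfies $\nabla h(x)^\top v\ge\eta>0$ by (2). Hence $h(x+\sigma v)>0$ for all small $\sigma>0$. This completes the proof of Theorem 1. $\square$

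### D. Proof of Proposition 1

Fix $\epsilon\in(0,\epsilon^\star)$ and write $W$, $a$, $\mu$ without the subscript. The function $W$ is $C^1$, because $r$ is $C^1$ where it is positive and $\varphi$ is $C^1$ and vanishes on $[0,1]$. The set $\{W\ge0\}$ lies in $\mathcal C\times\mathbb R^p$, and it is compact because $\varphi(r)\to\infty$ as $r\to\infty$.

Consider a point of this set. By (3a), $K_1s\le\eta r$, so (6) gives
$$\dot h+\alpha(h)\ge\eta(1-r).\tag{10}$$
If $r\le1$, then $W$ and $h$ have the same value and gradient, and (10) gives $\dot W+\alpha(W)\ge0$.

Now let $r>1$. By (3a), $1<(K_1/\eta)\sqrt{b_2/b_1}\,s$, so $K_2s^2+K_3s\le b_3s^2/\epsilon^\star$. Then (6) gives $\dot U\le-2\mu b_2s^2\le-2\mu U$, that is, $\dot r\le-\mu r$. Since $\varphi'(r)=1-1/r^2$,
$$-a\varphi'(r)\dot r\ge a\mu(r-1/r)>a\mu(r-1).$$
Next, $a\varphi(r)$ is at most both $H$ and $a(r-1)^2$, and so it is at most their geometric mean. Therefore $\alpha(h)-\alpha(W)\le L_\alpha\sqrt{aH}\,(r-1)$. Together with (10), these bounds yield
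$$\dot W+\alpha(W)>\big(a\mu-\eta-L_\alpha\sqrt{aH}\big)(r-1)\ge0.$$
The last step uses $L_\alpha\sqrt{aH}\le\frac{a\mu}2+\frac{L_\alpha^2H}{2\mu}=a\mu-\eta$.

By Nagumo's theorem [1], [14], Lemma 1 remains true if its condition on $\{V=0\}$ is weakened to $\dot V\ge0$ and $\nabla V\ne0$. At a zero of $W$ with $r>1$, the gradient is nonzero because $\dot W>0$. At a zero with $r\le1$, we have $h=0$, and $\nabla W=(\nabla h,0)\ne0$ by (2). Forward invariance follows.

Finally, $\varphi(r)$ is continuous, nonnegative, and independent of $\epsilon$, while $a_\epsilon$ is increasing in $\epsilon$ and is $O(\epsilon)$ as $\epsilon\to0^+$. Appendices B and C therefore apply with $a_\epsilon\varphi(r)$ in place of $c\epsilon U$. $\square$
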